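# A Short Proof of Posterior Concentration in Panel Models with Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Smith, Timmermann and Zhu (2019): in a panel regression with breaks, the posterior from a possibly misspecified Gaussian likelihood concentrates at the rate $\log(nT)/(nT)$. Their assumptions and finite-sample conclusion are unchanged. The proof places the log-likelihood ratio between two quadratics over the whole parameter space, up to a single random variable formed from partial sums that start at the true break dates. It uses no tests, covering numbers or preliminary consistency result. We also show that the theorem's assumption on the parameter space implicitly rules out short true regimes and cannot be dropped.

Keywords: Posterior concentration, Structural breaks, Panel data, Misspecification, Strong mixing

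JEL classifications: C11, C23

## 1. Introduction

Bayesian break models are usually estimated with an independent Gaussian likelihood, although economic data tend to be dependent and heavy-tailed. Smith et al. (2019, Theorem 1) justify this practice for panels with $n$ units and $T$ periods. Under polynomial moment and mixing conditions, they show that the posterior concentrates on paths of the slopes and the volatility whose average squared error is of order $\log(nT)/(nT)$. Their bound holds for every $n$ and $T$.

The difficulty comes from the unknown break dates. The likelihood involves sums of scores over arbitrary time intervals. With only finitely many moments, the largest standardized interval sum can grow like a power of $T$, which is too fast for a logarithmic rate.

This paper proves the theorem by observing that arbitrary intervals are not needed. Cut the sample at the true break dates and at those of a candidate parameter. Each piece either has a fixed endpoint or is an entire regime of the candidate. In the second case, setting the volatility of that regime below its lower bound moves the candidate out of the parameter space, and hence far from the truth. So either the regime is long or the candidate was already far from the truth, and in both cases a crude bound on the sum suffices. What remains is to bound one moment of one random variable.

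Several earlier studies bear on our argument. Smith et al. (2019) describe their proof as bounding an empirical process for the Kullback-Leibler divergence.[^1] For independent Gaussian errors with known variance, Lian (2010) obtains the analogous rate from covering numbers and the general theory of Ghosal et al. (2000). Shimizu (2022) treats a single break with independent errors. Bounding the numerator and denominator of the posterior separately is standard (Schwartz 1965; Shen and Wasserman 2001). So is the use of weighted partial sums with one fixed endpoint (Bai and Perron 1998; Lavielle and Moulines 2000). Closest in spirit are Gao et al. (2020), who use monotonicity to reduce to such sums in isotonic regression with $2+\epsilon$ moments. Our moment bound follows the martingale method of McLeish (1975) and Hansen (1991). Our contribution is the reduction in Lemma 1, after which these familiar tools finish the proof.

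Section 2 states the theorem and the two lemmas behind it, and then examines the assumption on the parameter space. Section 3 concludes. Appendix A contains the entire proof of the theorem. Appendix B proves the complementary results, which that proof does not use.

[^1]: We follow their draft of November 6, 2018. Its proofs are in a supplement that was not available to us, so our comparison rests on the description in the main text. We know of no other proof of the theorem, and we use none of that paper's results.

## 2. Posterior Concentration in Panel Break Models

We write $\|\cdot\|$ for the Euclidean norm and $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$. For integers $u<v$, the set $I=(u,v]$ consists of the $|I|=v-u$ periods $u+1,\dots,v$.

### 2.1. Model and notations

A parameter with $K$ breaks is a vector
$$\theta=(\alpha_1,\dots,\alpha_{K+1},\omega_1,\dots,\omega_{K+1},\lambda_1,\dots,\lambda_K),$$
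where $\alpha_j\in\mathbb R^r$, $\omega_j>0$ and $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{K+1}=1$. Put $\tau_j=\lfloor\lambda_jT\rfloor$ and $\mathcal T(\theta)=\{\tau_0,\dots,\tau_{K+1}\}$, a set that always contains $0$ and $T$. On the $j$th regime $(\tau_{j-1},\tau_j]$, the slope is $\beta_t(\theta)=\alpha_j$ and the volatility is $\sigma_t(\theta)=\omega_j$.

The data $\mathbf Z=\{(y_{it},X_{it})\}_{i\le n,\,t\le T}$ satisfy
$$y_{it}=X_{it}'\beta_t(\theta_*)+\varepsilon_{it},\qquad E\varepsilon_{it}=0,\quad EX_{it}\varepsilon_{it}=0,\quad E\varepsilon_{it}^2=\sigma_t^2(\theta_*).$$
The working log-likelihood is
$$\ell_n(\mathbf Z,\theta)=-\frac{nT}2\log(2\pi)-n\sum_{t=1}^T\log\sigma_t(\theta)-\sum_{i=1}^n\sum_{t=1}^T\frac{(y_{it}-X_{it}'\beta_t(\theta))^2}{2\sigma_t^2(\theta)}.$$
Let $L(\theta)=\ell_n(\mathbf Z,\theta)-\ell_n(\mathbf Z,\theta_*)$. A non-random prior $\Pi$ on the parameter space $\Theta$ gives the posterior
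$$\Pi(B\mid\mathbf Z)=\frac{\int_Be^{L(\theta)}\,d\Pi(\theta)}{\int_\Theta e^{L(\theta)}\,d\Pi(\theta)}.\tag{1}$$
With $\delta_t(\theta)=\beta_t(\theta)-\beta_t(\theta_*)$, the loss is
$$d(\theta)=\max\Big\{\frac1T\sum_{t=1}^T(\sigma_t(\theta)-\sigma_t(\theta_*))^2,\ \frac1T\sum_{t=1}^T\|\delta_t(\theta)\|^2\Big\}.$$

### 2.2. Main results

The following four assumptions are those of Smith et al. (2019). Throughout, $M_0,\dots,M_{10}$ are positive constants.

**Assumption 1.** *(a) $K$ is fixed and $\Theta$ is compact. (b) $\{\theta:d(\theta)\le M_0\}\subset\Theta$. (c) $\sigma_t(\theta)\ge M_1$ for all $\theta\in\Theta$ and all $t$.*

We call part (b) the neighborhood condition. For the next assumption, let $\alpha_{mixing}(s)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all events $A$ determined by $\{(\varepsilon_{it},X_{it}):i\le n,\ t\le j\}$, and all events $B$ determined by $\{(\varepsilon_{it},X_{it}):i\le n,\ t\ge j+s\}$.

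**Assumption 2.** *We have $M_4,M_5>2$, $M_3\ge M_4(M_4+2)/(M_4-2)$, and $\alpha_{mixing}(s)\le M_2s^{-M_3}$ for $s\ge1$. For every $t$,*
$$E\Big|n^{-1/2}\sum_{i=1}^n(\varepsilon_{it}^2-E\varepsilon_{it}^2)\Big|^{M_4}\le M_5,\qquad E\Big\|n^{-1/2}\sum_{i=1}^nX_{it}\varepsilon_{it}\Big\|^{M_4}\le M_5.$$

The last two assumptions concern the regressors and the prior.

**Assumption 3.** *On an event of probability at least $1-\gamma_n$, where $\gamma_n=o(1)$, every $\theta\in\Theta$ satisfies*
$$M_6\sum_{t=1}^T\|\delta_t(\theta)\|^2\le\frac1n\sum_{i=1}^n\sum_{t=1}^T(X_{it}'\delta_t(\theta))^2\le M_7\sum_{t=1}^T\|\delta_t(\theta)\|^2.$$

**Assumption 4.** *$\Pi(\{\theta\in\Theta:d(\theta)\le x\})\ge M_9x^{M_{10}}$ whenever $0<x<M_8$.*

**Theorem 1** (Smith et al. 2019)**.** *Under Assumptions 1–4 there is a constant $\tilde M>0$, depending only on $K,\Theta,M_0,\dots,M_{10}$, with the following property. Put*
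$$B_n=\Big\{\theta\in\Theta:\ d(\theta)\ge\tilde M\,\frac{\log(nT)}{nT}\Big\}.$$
*For each $c\in(0,1)$ there is a constant $D_c>0$ such that, for all $n$ and $T$, with probability at least $1-c-\gamma_n$,*
$$\Pi(\Theta\setminus B_n\mid\mathbf Z)\ge1-D_c(nT)^{-M_{10}/2}.$$

From now on, $C$ denotes a constant that depends only on $K,\Theta,M_0,\dots,M_{10}$ and may change from line to line. To describe the proof, stack the errors in the two paths as
$$h_t(\theta)=\begin{pmatrix}\delta_t(\theta)\\ \sigma_t(\theta)-\sigma_t(\theta_*)\end{pmatrix},\qquad Q(\theta)=\sum_{t=1}^T\|h_t(\theta)\|^2,$$
so that $Td(\theta)\le Q(\theta)\le2Td(\theta)$. Stack the scores in the same way and form their partial sums:
$$\xi_t=\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}X_{it}\varepsilon_{it}\\ \varepsilon_{it}^2-E\varepsilon_{it}^2\end{pmatrix},\qquad S_m=\sum_{t=1}^m\xi_t,\qquad S_0=0.$$
The one random variable we need to control is
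$$W=\max_{\tau\in\mathcal T(\theta_*)}\ \max_{0\le m\le T,\ m\ne\tau}\frac{\|S_m-S_\tau\|}{|m-\tau|^{1/2}}.$$

A *cell* of $\theta$ is an interval $I=(u,v]$ between consecutive elements of $\mathcal T(\theta)\cup\mathcal T(\theta_*)$. There are at most $2K+1$ cells, and on each of them $h_t(\theta)$ takes a constant value $h_I$.

**Lemma 1.** *Under Assumption 1, for every $\theta\in\Theta$ and every cell $I=(u,v]$ of $\theta$,*
$$\|h_I\|\,\|S_v-S_u\|\le CW\sqrt{Q(\theta)}.$$

Lemma 1 is deterministic, and it supplies all the uniformity in $\theta$ that the scores require. Probability enters through the next result.

**Lemma 2.** *Under Assumption 2, $EW^q\le C\log(2T)$, where $q=4M_4/(M_4+2)>2$.*

Lemma 1 and an exact expansion of the likelihood give constants $a,b>0$ such that, on the event in Assumption 3,
$$-b\,nQ(\theta)-bW^2\ \le\ L(\theta)\ \le\ -a\,nQ(\theta)+bW^2\qquad\text{for all }\theta\in\Theta.\tag{2}$$
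Theorem 1 follows on substituting (2) into (1). Because $q>2$, Lemma 2 makes $W^2$ of smaller order than $\log T$. This is why $\tilde M$ does not depend on $c$.

### 2.3. Role of the Neighborhood Condition

Smith et al. (2019) describe their theorem as placing no restriction on regime durations or break sizes. None appears explicitly, and we have added none. However, Assumption 1 contains one implicitly. Inequality (A.1) below, applied at $\theta=\theta_*$, shows that each nonempty true regime occupies at least a fixed fraction of the sample. The assumption does hold in the classical setting.

**Example 1** (Well separated regimes)**.** Suppose each true regime has at least $3m$ periods, for an integer $m\ge\kappa T$ with $\kappa>0$. Suppose also that successive true values of $(\alpha_j,\omega_j)$ are at least $\kappa$ apart. If $d(\theta)\le M_0<\kappa^3/4$, then $\theta$ has a break within $m$ periods of each true break, since otherwise $Q(\theta)\ge m\kappa^2/2>2M_0T$. The $j$th regimes of $\theta$ and $\theta_*$ therefore share at least $m$ periods, so their values of $(\alpha_j,\omega_j)$ differ by at most $(2M_0/\kappa)^{1/2}$. Hence Assumption 1 holds for small $M_0$ if $\Theta$ confines the regime values to compact neighborhoods of the true ones in $\mathbb R^r\times(0,\infty)$ and leaves the break dates free.

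Our proof uses the neighborhood condition only once, so it also identifies cases in which arbitrary durations and break sizes can be allowed.

**Corollary 1.** *Theorem 1 remains true with Assumption 1(b) replaced by $\theta_*\in\Theta$ in either of the following cases.*

1. *$K\le1$.*
2. *There is a constant $A\ge1$, on which $\tilde M$ and $D_c$ may depend, such that for all $0\le u<v\le T$ and $x>0$,*
$$P\Big(\|S_v-S_u\|>A\sqrt{(v-u)x}+Ax/\sqrt n\Big)\le Ae^{-x}.$$

The condition in the second case is Bernstein's inequality. It holds, for instance, when the pairs $(X_{it},\varepsilon_{it})$ are independent and uniformly sub-Gaussian. With two breaks and only polynomial moments, the neighborhood condition cannot be dropped, or even replaced by its Euclidean counterpart.

**Theorem 2.** *Let $K=2$ and fix any $M_4>2$. There is a sequence of models with $n,T\to\infty$, a fixed prior, and a fixed $\theta_*$ in the Euclidean interior of a fixed $\Theta$, such that Assumptions 1(a), 1(c), 2, 3 and 4 hold, but $\Pi(\Theta\setminus B_n\mid\mathbf Z)\to0$ in probability for every $\tilde M>0$.*

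In this construction the true breaks have size zero, and the posterior can use its two spare breaks to fit a rare common shock. Han and Wellner (2018, 2019) found the same contrast between one and several change points for least squares with heavy-tailed errors; see also Gao et al. (2020). Theorem 2 shows that any proof of Theorem 1 must use Assumption 1(b).

## 3. Conclusion

The concentration theorem for Bayesian panel break models follows from a deterministic inequality and a moment bound for partial sums with one fixed endpoint. The argument also shows what makes a logarithmic rate possible under heavy tails: the assumption on the parameter space prevents a parameter close to the truth from devoting a short regime to an outlier.

## Appendix A. Proofs for Section 2.2

Let $R=2\sup_{\theta\in\Theta}\|\theta\|$. Since $\theta_*\in\Theta$, we have $\|h_t(\theta)\|\le R$ and $M_1\le\sigma_t(\theta)\le R$ on $\Theta$.

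### A.1. Proof of Lemma 1

By the definition of $Q$, we have $|I|\,\|h_I\|^2\le Q(\theta)$. If $u$ or $v$ belongs to $\mathcal T(\theta_*)$, then $\|S_v-S_u\|\le W\sqrt{|I|}$ and the claim follows.

Otherwise $I$ is an entire regime of $\theta$. Form $\theta^\circ$ from $\theta$ by resetting the volatility of this regime to $M_1/2$. Then $\theta^\circ\notin\Theta$ by Assumption 1(c), so $d(\theta^\circ)>M_0$ by Assumption 1(b). Only the volatility on $I$ has changed, and therefore
$$M_0T\le Q(\theta^\circ)\le Q(\theta)+R^2|I|.\tag{A.1}$$
Multiplying by $\|h_I\|^2$ gives $M_0T\|h_I\|^2\le2R^2Q(\theta)$. Since $0\in\mathcal T(\theta_*)$, we also have $\|S_v-S_u\|\le\|S_v\|+\|S_u\|\le2W\sqrt T$. These two bounds give the claim. ∎

### A.2. Proof of Lemma 2

We use two classical inequalities. First, let $\xi$ be a real random variable with mean zero, and let $\alpha$ be the strong mixing coefficient between $\sigma(\xi)$ and a $\sigma$-algebra $\mathcal G$. Then (McLeish 1975, Lemma 2.1)
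$$\|E(\xi\mid\mathcal G)\|_{L^q}\le6\,\alpha^{1/q-1/p}\|\xi\|_{L^p},\qquad1\le q\le p.\tag{A.2}$$
Second, for martingale differences $\zeta_t$ and $q\ge2$, the inequalities of Doob and Burkholder (Hall and Heyde 1980, Theorems 2.2 and 2.10), followed by that of Minkowski, give
$$\Big\|\max_m\Big|\sum_{t\le m}\zeta_t\Big|\Big\|_{L^q}\le C_q\Big(\sum_t\|\zeta_t\|_{L^q}^2\Big)^{1/2}.\tag{A.3}$$

It suffices to treat each coordinate separately, so take $\xi_t$ to be scalar. With $p=M_4$ we have $2<q<p$ and
$$\rho:=M_3\Big(\frac1q-\frac1p\Big)=M_3\,\frac{p-2}{4p}\ge\frac{p+2}4>1.$$
Let $E_k$ denote expectation given $\xi_1,\dots,\xi_k$, with $E_k=E$ for $k\le0$. Since $E\xi_t=0$, we have the finite telescoping sum
$$\xi_t=\sum_{s\ge0}\zeta_{s,t},\qquad\zeta_{s,t}=E_{t-s}\xi_t-E_{t-s-1}\xi_t.$$
Assumption 2 and (A.2) give $\|\zeta_{s,t}\|_{L^q}\le C(1+s)^{-\rho}$. For fixed $s$, the $\zeta_{s,t}$ are martingale differences in $t$. Applying (A.3) and summing over $s$, we obtain for $0\le u<v\le T$
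$$\Big\|\max_{u\le l,m\le v}|S_m-S_l|\Big\|_{L^q}\le2\Big\|\max_{u\le m\le v}|S_m-S_u|\Big\|_{L^q}\le C\sqrt{v-u}.\tag{A.4}$$
Now group the dates $m$ in the definition of $W$ according to $2^k\le|m-\tau|<2^{k+1}$. This gives
$$EW^q\le\sum_{\tau\in\mathcal T(\theta_*)}\ \sum_{0\le k\le\log_2T}2^{-kq/2}\,E\max_{0\le m\le T,\ |m-\tau|<2^{k+1}}|S_m-S_\tau|^q.$$
By (A.4), each of the at most $(K+2)\log_2(2T)$ terms is bounded by $C$. ∎

### A.3. Proof of Theorem 1

Work on the event in Assumption 3. Write $N=nT$ and $\sigma_{*t}=\sigma_t(\theta_*)$, and suppress the argument $\theta\in\Theta$. Substituting $y_{it}-X_{it}'\beta_t=\varepsilon_{it}-X_{it}'\delta_t$ into the likelihood gives the identity
$$L=-H+\sqrt n\sum_{t=1}^Tg_t'\xi_t,\tag{A.5}$$
where, with $\phi(z)=(z^2-1)/2-\log z$,
$$H=n\sum_{t=1}^T\phi\Big(\frac{\sigma_{*t}}{\sigma_t}\Big)+\sum_{i=1}^n\sum_{t=1}^T\frac{(X_{it}'\delta_t)^2}{2\sigma_t^2},\qquad g_t=\begin{pmatrix}\delta_t/\sigma_t^2\\ (\sigma_{*t}^{-2}-\sigma_t^{-2})/2\end{pmatrix}.$$

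We have $\phi(1)=\phi'(1)=0$ and $\phi''(z)=1+z^{-2}$, and all volatilities lie in $[M_1,R]$. Hence $\phi(\sigma_{*t}/\sigma_t)$ lies between two positive constant multiples of $(\sigma_t-\sigma_{*t})^2$. Together with Assumption 3, this gives $2a\,nQ\le H\le C\,nQ$ for a constant $a>0$.

The vector $g_t$ is constant on each cell, and $\|g_t\|\le C\|h_t\|$. By Lemma 1,
$$\Big|\sqrt n\sum_{t=1}^Tg_t'\xi_t\Big|\le C\sqrt n\sum_{\text{cells }I=(u,v]}\|h_I\|\,\|S_v-S_u\|\le CW\sqrt{nQ}\le a\,nQ+CW^2.\tag{A.6}$$
This proves (2).

On $B_n$ we have $nQ\ge\tilde M\log N$. On $U=\{\theta\in\Theta:d(\theta)\le M_8/(2N)\}$ we have $nQ\le M_8$, and Assumption 4 gives $\Pi(U)\ge M_9(M_8/(2N))^{M_{10}}$. Restricting the denominator of (1) to $U$ and applying (2),
$$\Pi(B_n\mid\mathbf Z)\le\frac{N^{-a\tilde M}e^{bW^2}}{\Pi(U)\,e^{-bM_8-bW^2}}\le CN^{M_{10}-a\tilde M}e^{2bW^2}.\tag{A.7}$$

By Lemma 2 and Markov's inequality, outside an event of probability at most $c$,
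$$2bW^2\le2b\big(C\log(2N)/c\big)^{2/q}\le\log N+C_c.$$
The last step holds for all $N\ge1$, with $C_c$ free of $n$ and $T$, because $2/q<1$. Choose $\tilde M=(1+3M_{10}/2)/a$, which does not depend on $c$. Then (A.7) gives $\Pi(B_n\mid\mathbf Z)\le Ce^{C_c}N^{-M_{10}/2}$ with probability at least $1-c-\gamma_n$. ∎

## Appendix B. Proofs for Section 2.3

### B.1. Proof of Corollary 1

Apart from ensuring that $\theta_*\in\Theta$, Assumption 1(b) was used only for cells with neither endpoint in $\mathcal T(\theta_*)$. There are no such cells when $K\le1$, which proves the first case.

In the second case, take $x=\log(AT^2/c)$. By a union bound over at most $T^2$ intervals, with probability at least $1-c$ every cell of every $\theta\in\Theta$ satisfies
$$\sqrt n\,\|h_I\|\,\|S_v-S_u\|\le A\sqrt{nQx}+ARx.$$
Using this in (A.6) gives (2) and (A.7) with $x$ in place of $W^2$, where $b$ now depends on $A$. Since $e^{2bx}\le(A/c)^{2b}N^{4b}$, it suffices to take $\tilde M=(4b+3M_{10}/2)/a$. ∎

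### B.2. Proof of Theorem 2

We use Hoeffding's inequality: a sum of $k$ independent centered variables, each bounded by $B$ in absolute value, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2kB^2))$.

*The model.* Let $p=M_4$, $T=\lceil n^p\rceil$, $N=nT$, $r=1$ and $X_{it}=1$. Take $\Pi$ uniform on
$$\Theta=[-2,2]^3\times[1/2,2]^3\times\{0\le\lambda_1\le\lambda_2\le1\},$$
and let $\theta_*=(0,0,0,1,1,1,1/3,2/3)$. The errors are independent across periods. In each period, with probability $n^{-p/2}$, all $n$ errors equal one common fair sign. Otherwise they are independent fair signs.

Assumptions 1(a) and 1(c) are clear. Since $\varepsilon_{it}^2=1$, the second coordinate of $\xi_t$ vanishes. Common-sign periods contribute $1$ to $E\|\xi_t\|^p$, and the others contribute a bounded amount by Hoeffding's inequality. The mixing coefficients are zero, so Assumption 2 holds. Assumption 3 holds with $M_6=M_7=1$ and $\gamma_n=0$. For $x<1/4$, the parameters with $|\alpha_j|\le\sqrt x$ and $|\omega_j-1|\le\sqrt x$ for all $j$ have prior mass $(2x/3)^3$, which gives Assumption 4.

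*The numerator.* Since $\|\xi_t\|\le\sqrt n$, Hoeffding's inequality and a union bound show that, with probability at least $1-2/T$,
$$\|S_v-S_u\|\le\sqrt{6n(v-u)\log T}\qquad\text{for all }u<v.$$
On this event, (A.5), $H\ge0$ and the first inequality in (A.6) give $L\le C\sqrt{n\log T}\sqrt{nQ}$. On $\Theta\setminus B_n$ we have $nQ\le2\tilde M\log N$, and hence $L\le C\sqrt{\tilde Mn}\,\log N$.

*The denominator.* With probability at least $1-(1-n^{-p/2}/2)^{T-1}\to1$, some period $t_0<T$ has $y_{it_0}=1$ for all $i$. A parameter with $(\tau_1,\tau_2)=(t_0-1,t_0)$, slopes $(0,1,0)$ and volatilities $(1,1,1)$ then has $L=n/2$. Moving each of these six values by at most $1/N$ changes the contribution of each of the $N$ observations by at most $C/N$, because $|y_{it}|=1$. Thus $L\ge n/2-C$ on a set of prior mass at least $T^{-2}N^{-6}/C\ge N^{-8}/C$.

Combining the two bounds, with probability tending to one,
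$$\Pi(\Theta\setminus B_n\mid\mathbf Z)\le CN^8\exp\Big(C\sqrt{\tilde Mn}\,\log N-\frac n2\Big).$$
The right side tends to zero because $\log N=O(\log n)$. ∎
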